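# A SHORT CONVERGENCE PROOF FOR THE GLOBAL MINIMIZATION OF FUNCTIONS SATISFYING THE VANDERBEI CONDITION

Claude

*Autonomous unpublished manuscript*

## Abstract

Arutyunova, Dulliev and Zabotin constructed a branch-and-bound algorithm for minimizing a Vanderbei continuous (ε-Lipschitz) function on a hyperrectangle, and showed that it reaches an ε-optimal solution in finitely many iterations. We give a short self-contained proof of this result. It rests on one observation: each subdivision lowers the sum of the edge lengths by at least a fixed amount. The argument dispenses with two of the original assumptions, gives an explicit bound on the number of iterations, and extends to any norm. Bibl. 8.

## 1. Introduction

In the method of non-uniform coverings, due to Evtushenko [1], each evaluation of a Lipschitz function excludes a neighbourhood of the trial point from the search. In 1999 Vanderbei [2] brought into global optimization a weaker condition, which allows an arbitrarily small additive error in the Lipschitz inequality. It has since been used to extend Evtushenko's method on an interval [3] and the diagonal approach [4] to non-Lipschitz functions. Arutyunova, Dulliev and Zabotin [5] based two covering algorithms for an $n$-dimensional box on this condition. Their main result, Propositions 1 and 2 of [5], states that the second algorithm terminates and returns an ε-optimal point.

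The harder part is termination, because the algorithm can create very thin boxes. The proof in [5] sorts the boxes into $n+1$ classes by their number of short edges. It shows that each class is finite by an induction that counts the boxes of one class inside a box of the preceding class. It then takes the shortest edge that ever occurs and bounds the discarded volumes from below. We know of no other proof. (Our comparisons are with the arXiv text of [5]; we have not consulted a journal version.)

In this paper progress is measured by the sum of the edge lengths. The algorithm cuts only edges longer than a fixed $\delta>0$, and a piece cut off keeps at most half of the edge that was cut. The sum therefore falls by more than $\delta/2$ from a box to each of its pieces, so the subdivision tree has bounded depth. The classes, the inductive count and the lower bounds on edges and volumes are no longer needed.

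Bounding the depth of the tree is a standard device for bisection methods. See [6] for the general theory and [7] for estimates of the number of steps in covering methods. What has to be added here is that removing an inscribed box of maximal volume also cuts only long edges. We obtain this by the classical device of moving two factors closer together, familiar from the inequality of the means [8]. The threshold $\delta$ and the covering argument for ε-optimality are taken from [5].

Section 2 contains the whole proof. Section 3 gives some extensions, including one to the first algorithm of [5], and two examples.

## 2. Problem statement and description of the algorithm

Let $\|\cdot\|$ be the Euclidean norm. By a *box* we mean a product of $n$ closed intervals of positive length. Fix a box $P=\prod_{i=1}^n[a^i,b^i]$.

**Definition 1** [2]. *A function $f:P\to\mathbb R$ is Vanderbei continuous if to each $\eta>0$ there corresponds a number $L(\eta)>0$ such that*

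$$|f(x)-f(y)|\le L(\eta)\|x-y\|+\eta\qquad(x,y\in P).\tag{1}$$

Such a function is continuous, since $\|x-y\|\le\eta/L(\eta)$ implies $|f(x)-f(y)|\le2\eta$. Put $f_*=\min_P f$. Given $\varepsilon>0$, the problem is to find a point of

$$X_*^\varepsilon=\{x\in P\mid f(x)\le f_*+\varepsilon\}.$$

We keep the name of the algorithm and the notation of [5]. At iteration $k$ there is a list of boxes $\mathcal P_k$ and a current box $P_k\in\mathcal P_k$, with centre $x_k$ and diagonal length $d_k$. The *record* is $F_k=\min_{j\le k}f(x_j)$, and $\tilde x_k$ is a trial point at which it is attained. Half the diagonal length of $P$ is denoted by $r$.

### Algorithm II

**Step 0.** Choose $\beta\in(0,1)$ and $\gamma\in(0,1]$. Start with $k=1$, $P_1=P$, $\mathcal P_1=\{P\}$, $\mu_1=0$.

**Step 1.** Let $B_k$ be the closed ball with centre $x_k$ and radius $r_k=\min\{\rho_k,r\}$, where

$$\rho_k=\sup\left\{\frac{f(x_k)-F_k+\varepsilon-\eta}{L(\eta)}\ \Big|\ 0<\eta\le f(x_k)-F_k+\beta\varepsilon\right\}.\tag{2}$$

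**Step 2.** Take $P_k$ off the list and perform the operation whose condition holds.

*2.1.* $[\,r_k\ge d_k/2\,]$. Discard $P_k$.

*2.2.* $[\,r_k<d_k/2,\ r_k<\gamma r\,]$. Bisect $P_k$ across a longest edge and add both halves to the list.

*2.3.* $[\,r_k<d_k/2,\ r_k\ge\gamma r\,]$. Find a box $\hat P_k\subset P_k\cap B_k$ of maximal volume. Put $Q=P_k$ and repeat the following until $Q=\hat P_k$:

- choose a longest edge of $Q$, and cut $Q$ by the hyperplanes of the two faces of $\hat P_k$ perpendicular to that edge;
- add the two outer pieces to the list, and replace $Q$ by the middle piece.

Then discard $\hat P_k$.

Call the resulting list $\mathcal P_{k+1}$, and let $\mu_{k+1}$ be the total volume discarded so far.

**Step 3.** Choose as $P_{k+1}$ a box of $\mathcal P_{k+1}$ with the least value of $f$ at its centre $x_{k+1}$. If the list is empty, put $x_{k+1}=x_k$.

**Step 4.** If $\mu_{k+1}=\operatorname{vol}(P)$, stop and return $\tilde x_{k+1}$. Otherwise increase $k$ by one and go to Step 1.

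***Comments on Algorithm II***

**1.** In [5] it is also assumed that $\inf_\eta L(\eta)>0$ and $\gamma>r_1/r$. We need neither assumption, and we allow $\rho_k=+\infty$. The convention for an empty list in Step 3 serves only to define the last trial point.

**2.** Since $f(x_k)-F_k\ge0=f(x_1)-F_1$, both the numerator and the range of $\eta$ in (2) are smallest for $k=1$. Thus $\rho_k\ge\rho_1$, and the choice $\eta=\beta\varepsilon$ shows that $\rho_1>0$. Consequently

$$2r_k/\sqrt n\ \ge\ \delta:=2r_1/\sqrt n\ >\ 0.\tag{3}$$

The boxes added to the list at iteration $k$ will be called the *children* of $P_k$.

**Lemma.** *The box $P_k$ has at most $2n$ children. For each child there is a direction in which the edge of $P_k$ is longer than $\delta$ and the edge of the child is at most half as long.*

**Proof.** Operation 2.1 creates no children. Operation 2.2 halves an edge of length at least $d_k/\sqrt n>2r_k/\sqrt n\ge\delta$.

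Consider operation 2.3, and let $\ell_1,\dots,\ell_n$ be the edge lengths of $P_k$. A box with edges $s_1,\dots,s_n$ can be placed in $P_k\cap B_k$ if and only if

$$s_j\le\ell_j\quad(j=1,\dots,n),\qquad s_1^2+\dots+s_n^2\le4r_k^2\tag{4}$$

(for sufficiency, centre it at $x_k$). By compactness, the product $s_1\cdots s_n$ attains a positive maximum over the nonnegative solutions of (4). So $\hat P_k$ exists. From now on let $s_j$ be its edges.

Call direction $i$ *free* if $s_i<\ell_i$. There is such a direction, because $d_k>2r_k$. Let $i$ be any free direction. The last inequality in (4) is an equality, since otherwise $s_i$ could be increased. Also, no $s_j$ exceeds $s_i$, since otherwise replacing $s_i^2,s_j^2$ by $s_i^2+t,\ s_j^2-t$ with small $t>0$ would preserve (4) and increase the product. Hence

$$\ell_i>s_i=\max_j s_j\ge 2r_k/\sqrt n\ge\delta.\tag{5}$$

Moreover, the diagonals of $\hat P_k$ are diameters of $B_k$, so $\hat P_k$ is centred at $x_k$.

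By (5), an edge of $Q$ in a free direction not yet cut is longer than every $s_j$. In each other direction $j$ the edge of $Q$ equals $s_j$. The loop therefore cuts exactly the free directions, once each. The cut in direction $i$ gives two children whose $i$-th edge is $(\ell_i-s_i)/2\in(0,\ell_i/2)$. □

**Proposition 1.** *Algorithm II meets the stopping condition $\mu_{k+1}=\operatorname{vol}(P)$ after finitely many iterations.*

**Proof.** After every iteration, the listed and the discarded boxes together cover $P$ and have disjoint interiors. So the stopping condition holds exactly when the list is empty.

Let $\sigma(Q)$ be the sum of the $n$ edge lengths of a box $Q$. A child $Q$ lies inside its parent $P_k$, so the lemma gives

$$0<\sigma(Q)<\sigma(P_k)-\delta/2.\tag{6}$$

Thus the boxes that ever enter the list form a tree with root $P$ and depth less than $2\sigma(P)/\delta$, in which each vertex has at most $2n$ children. This tree is finite, and each iteration takes a different vertex off the list. □

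Let $k_*$ be the number of the last iteration.

**Proposition 2.** *The returned point $\tilde x_{k_*+1}$ lies in $X_*^\varepsilon$.*

**Proof.** Let $k\le k_*$, $x\in P$ and $\|x-x_k\|<r_k$. Since $r_k\le\rho_k$, formula (2) provides an $\eta>0$ with $L(\eta)\|x-x_k\|+\eta<f(x_k)-F_k+\varepsilon$. Then (1) gives

$$f(x)>F_k-\varepsilon\ge F_{k_*+1}-\varepsilon.$$

By continuity along segments issuing from $x_k$, we have $f\ge F_{k_*+1}-\varepsilon$ on all of $P\cap B_k$.

A box discarded at iteration $k$ lies in $P\cap B_k$. At termination the list is empty, so the discarded boxes cover $P$. Hence $f(\tilde x_{k_*+1})=F_{k_*+1}\le f_*+\varepsilon$. □

The passage to the limit covers the case where the supremum in (2) is not attained. The corresponding estimate in [5] is valid only for an $\eta$ that attains it.

## 3. Extensions and numerical examples

**1. Number of iterations.** The edges of $P$ are at most $2r$. Along a branch of the tree, a given direction can therefore serve in the lemma at most $m=\lceil\log_2(2r/\delta)\rceil$ times. The depth is at most $nm$, and so

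$$k_*\le\sum_{j=0}^{nm}(2n)^j<2\,(2n)^{nm}.$$

The selection rule of Step 3 was never used. Both propositions and this bound hold for any order of processing the list.

**2. Other norms.** The text of [5] dated February 2021 leaves the norm unspecified. Both propositions hold for any norm, with the following reading of the algorithm. The diagonal length of a box is its diameter in that norm. Operation 2.3 cuts once in each free direction and ignores pieces of zero volume.

Only (6) needs checking. Let $e_i$ be the coordinate vectors, and put $M=\max_i\|e_i\|$ and $\delta=2r_1/(nM)$. A bisected edge has length at least $d_k/(nM)>\delta$.

For operation 2.3, place the origin at $x_k$. The set $P_k\cap B_k$ is convex and symmetric, so it contains the centred translate $C=\frac12(\hat P_k-\hat P_k)$ of $\hat P_k$. Let $i$ be free, and let $S\subset B_k$ be the segment with ends $\pm(r_k/M)e_i$. For small $t>0$ the box $(1-t)C+tS$ lies in $P_k\cap B_k$ and has volume

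$$(1-t)^{n-1}\Bigl(1-t+\frac{2r_kt}{Ms_i}\Bigr)\operatorname{vol}(\hat P_k).$$

By maximality, the derivative at $t=0$ is nonpositive, which gives $s_i\ge2r_k/(nM)\ge\delta$. A child cut off in direction $i$ has $i$-th edge at most $\ell_i-s_i\le\ell_i-\delta$, and (6) follows.

**3. Algorithm I.** No proposition about this algorithm is stated in [5], but the same argument applies to it. Fix $\eta\in(0,\varepsilon)$ and put $h=2(\varepsilon-\eta)/L(\eta)$. The algorithm starts with the list $\{P\}$ and the record $F=f(a)$, where $a=(a^1,\dots,a^n)$. While the list is nonempty, it does the following.

- Take a box $Q=\prod_i[p^i,q^i]$ off the list, and evaluate $f$ at the point $x$ with $x^i=\min\{p^i+h/2,\,q^i\}$.
- Replace $F$ by $\min\{F,f(x)\}$, and put $h'=h+(f(x)-F)/L(\eta)$.
- Discard $D=\{y\in Q\mid y^j\le p^j+h'\text{ for all }j\}$.
- For each $i$ with $q^i-p^i>h'$, add to the list the box $\{y\in Q\mid y^i\ge p^i+h',\ y^j\le p^j+h'\text{ for }j<i\}$.

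**Proposition 3.** *Algorithm I terminates. If (1) holds in the norm $\|\cdot\|_\infty$, the final record is at most $f_*+\varepsilon$.*

**Proof.** A box has at most $n$ children, and $\sigma$ falls by at least $h'\ge h$ from parent to child. So the tree is finite, and the discarded boxes cover $P$. For $y\in D$ we have

$$\|y-x\|_\infty\le h'-h/2=\frac{f(x)-F+\varepsilon-\eta}{L(\eta)}.$$

Hence $f(y)\ge F-\varepsilon$ by (1). Since the record never increases, the claim follows. □

If $L(\eta)$ is known for the Euclidean norm, Proposition 3 applies with $\sqrt n\,L(\eta)$ in its place. Some such correction is necessary, as the first example shows.

**Example 1.** Take $P=[0,1]^2$ and $f(x)=\|x-(1,1)\|$ in the Euclidean norm, with $L\equiv1$, $\varepsilon=0.6$ and $\eta=0.1$. Then $h=h'=1$, and Algorithm I stops after one iteration with record $1/\sqrt2>0.6=f_*+\varepsilon$.

**Example 2.** Apply operation 2.3 to $P_k=[-1,1]^2$ with $r_k=\sqrt2\,(1-\tau)$, where $\tau>0$ is small. Then $\hat P_k$ is a square of side $2-2\tau$. There are two children of size $\tau\times2$ and two of size $(2-2\tau)\times\tau$. Their areas tend to zero with $\tau$, so discarding one of them may increase $\mu_k$ by very little. The sum of the edge lengths, however, falls from $4$ to $2\pm\tau$.

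## LIST OF CITED LITERATURE

1. *Evtushenko Yu.G.* A numerical method for finding the global extremum of functions (search on a non-uniform grid) // Zh. Vychisl. Mat. Mat. Fiz. **11**(6), 1390–1403 (1971). In Russian.
2. *Vanderbei R.J.* Extension of Piyavskii's algorithm to continuous global optimization // J. Global Optim. **14**, 205–216 (1999).
3. *Arutyunova N.K.* A modification of Evtushenko's global minimization method for a function continuous on an interval // Vestnik KGTU im. A.N. Tupoleva. No. 2, 154–157 (2013). In Russian.
4. *Zabotin V.I., Chernyshevsky P.A.* Continuous global optimization of multivariable functions based on Sergeev and Kvasov diagonal approach // Zhurnal SVMO. **24**(4), 399–418 (2022).
5. *Arutyunova N.K., Dulliev A.M., Zabotin V.I.* Global optimization of multivariable functions satisfying the Vanderbei condition // arXiv:1912.13016 (2019). In Russian.
6. *Horst R., Tuy H.* Global Optimization: Deterministic Approaches. 3rd ed. Springer, Berlin, 1996.
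7. *Evtushenko Yu.G., Posypkin M.A.* An application of the nonuniform covering method to global optimization of mixed integer nonlinear problems // Zh. Vychisl. Mat. Mat. Fiz. **51**(8), 1376–1389 (2011).
8. *Hardy G.H., Littlewood J.E., Pólya G.* Inequalities. 2nd ed. Cambridge University Press, Cambridge, 1952.
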